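# Learning dynamical systems with globally convergent EM on a fixed bank of filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM methods for nonlinear state-space models, such as particle stochastic approximation EM (PSAEM), are in general only known to reach stationary points of the likelihood. We show that, under the strong mixing condition used in their analysis, the global maximum can be matched in almost linear time. For records of length $T$ we construct $T^{o(1)}$ fixed filters whose convex hull contains, to accuracy $1/T$, the predictor of every strongly mixing model. The state space is arbitrary, and no smoothness in the state or observability is needed. Inputs and outputs are either finite-valued, or bounded and enter the model analytically. EM on the filter weights converges globally. A sequential version runs in time $T^{1+o(1)}$ and, on every record, comes within $T^{o(1)}$ of the maximal log-likelihood over the whole class. For finite alphabets the loss is $T^{O(1/\log\log T)}$. Under a hardness hypothesis for noisy sparse parities this is optimal for polynomial-time methods, although unlimited computation achieves $\exp(\Theta(\sqrt{\log T}))$.

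## I. Introduction

A state-space model explains a record of inputs and outputs through a hidden Markov state. Fitting such a model by maximum likelihood is a basic task in signal processing and system identification. We write the model as

$$
x_t\sim p_\theta(x_t\mid x_{t-1},u_t),\qquad y_t\sim p_\theta(y_t\mid x_t), \tag{1}
$$

with hidden state $x_t\in\mathsf X$, input $u_t\in\mathsf U$ and output $y_t\in\mathsf Y$. A system without input corresponds to a one-point set $\mathsf U$.

A standard approach is the EM algorithm [2] with a particle approximation of the E-step [3]. Lindholm and Lindsten [1] proved that their PSAEM algorithm converges with a fixed number of particles. Their theorem assumes a strongly mixing model in an exponential family, and it gives convergence to the set of stationary points. Such a point can have a much lower likelihood than the best model, and the algorithm does not reveal whether this has happened.

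This paper asks what strong mixing permits if we insist on the *global* maximum. We compete with all strongly mixing models at once, on all state spaces. As in [1], the record is fixed and need not come from any model. The table summarizes the answer for finite alphabets. The regret is the worst-case shortfall of a sequential predictor relative to the maximal log-likelihood.

| Method | Regret |
|---|---|
| This paper, in time $T^{1+o(1)}$ | $T^{O(1/\log\log T)}$ |
| Any polynomial-time method, under hypothesis (H) | $T^{\Omega(1/\log\log T)}$ |
| Best method with unlimited computation | $\exp(\Theta(\sqrt{\log T}))$ |

The method returns a predictive model and an upper bound on the maximal likelihood. It does not return a maximizing $\theta$. Its constants are very large, so the result concerns computational complexity and is not a practical replacement for PSAEM. Only the second row of the table is conditional.

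The proofs use basic facts about EM and about singular values of compact operators.

## II. Problem formulation and conceptual solution

Write $o=(u,y)\in\mathsf O=\mathsf U\times\mathsf Y$, and let $\mu$ be the uniform probability measure on $\mathsf Y$. A *model* $\theta$ consists of a probability space $(\mathsf X,\lambda)$, an arbitrary law for $x_0$, and a measurable function $a_o(x,x')$. This function is the density, with respect to $\lambda\otimes\mu$, of $(x_t,y_t)=(x',y)$ given $(x_{t-1},u_t)=(x,u)$. For (1) it is the product of the two densities. Its integral over $(x',y)$ is at most one, where strict inequality allows outputs outside $\mathsf Y$.

Fix $\delta\in(0,1)$. We use two assumptions.

**(A1)** *Mixing.* There is a function $h$ with $\|h\|_{L^2(\lambda)}\le1/\delta$ such that
$$\delta\le a_o(x,x')\le h(x')\qquad\text{for all }o,x,x'.$$

**(A2)** *Data.* One of the following holds.

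- *Finite case:* $\mathsf O$ is finite and $|\mathsf Y|\ge2$.
- *Continuous case:* $\mathsf U$ and $\mathsf Y$ are cubes with $\mathsf O=[-1,1]^d$. The map $o\mapsto a_o(x,x')$ extends holomorphically to $\mathcal E_\rho^d$, where its modulus is at most $h(x')$. Here $\mathcal E_\rho$ is the open ellipse with foci $\pm1$ whose semi-axes sum to $e^\rho>1$.

With a constant $h$, (A1) is the strong mixing condition of [1, (A5b)], imposed for all values of $o$. An unbounded $h$ also admits Gaussian noise (Section VI).

Let $\mathcal M$ be the class of all such models for given $\delta$, $\mathsf O$ and $\rho$. Implicit constants, and the meaning of "large $T$", depend only on these three. For a record $o_{1:T}$ put

$$
\ell_\theta=\log p_\theta(y_{1:T}\mid u_{1:T}),\qquad \ell^\star=\sup_{\theta\in\mathcal M}\ell_\theta .
$$

A *predictor* gives a probability density for $y_t$ as a function of $(o_{1:t-1},u_t)$ and $T$. Its log-likelihood is the sum of its log-densities at the recorded outputs. We consider two problems.

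1. **(Batch setting)** Within a small family of predictors, find one whose log-likelihood is not much below $\ell^\star$.
2. **(Sequential setting)** Find a single predictor with small *regret*, defined as the supremum over records of $\ell^\star$ minus its log-likelihood [5].

The second problem excludes overfitting, since each output is predicted before it is seen.

Suppose that we had fixed predictors $q_1,\dots,q_n$, called *filters*, whose convex hull contained the predictor of every model. Let $q[t]\in\mathbb R^n$ hold their densities at $y_t$. For weights $\eta$ in the probability simplex, the pooled log-likelihood

$$
\ell(\eta)=\sum_{t=1}^T\log\langle\eta,q[t]\rangle
$$

is concave [6], and its maximum would be at least $\ell^\star$. Maximizing it is an empirical Bayes problem in which $\eta$ is the prior of a latent filter index. The EM iteration is

$$
\text{(E)}\quad W_{t,i}=\frac{\eta_{k-1,i}\,q_i[t]}{\langle\eta_{k-1},q[t]\rangle},
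\qquad\quad
\text{(M)}\quad \eta_{k,i}=\frac1T\sum_{t=1}^TW_{t,i}. \tag{2}
$$

The difficulty is to construct such a bank with $n$ smaller than any power of $T$, and to evaluate it quickly.

## III. Related work and contributions

The convergence theory for stochastic approximation EM [1], [4] concerns stationary points. Stronger guarantees for EM use a good initialization [7] or a global functional inequality [8]. Spectral methods [9] avoid local maxima, but need rank conditions and data generated by the model.

Without such conditions, the closest work is that of Han, Jiang and Wu [10]. For finite $\mathsf X$ and $\mathsf Y$, and without mixing, they obtain logarithmic regret on every record in time $T^{O(|\mathsf X|^2+|\mathsf X||\mathsf Y|)}$. Their method with a fixed polynomial running time has a risk of order $1/\log T$ per observation. It uses short contexts, following Sharan, Kakade, Liang and Valiant [11]. Context lengths for continuous states are studied in [12].

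Fixed filter banks were used for linear systems by Hazan, Singh and Zhang [13]. Dogariu, Brahmbhatt and Hazan [14] extend that approach to data from deterministic nonexpansive systems, with bounds that depend on an observability constant.

Our contributions are a subpolynomial convex representation of the class $\mathcal M$, the resulting almost linear-time guarantee on arbitrary records, and matching lower bounds for finite alphabets.

Several ideas are borrowed. Writing likelihoods as operator products is classical [17], and analytic dependence of filters on parameters is studied in [16]. Covering a parameter set by small neighborhoods and truncating a weighted Taylor series in each is due to Cohen and DeVore [15]. The EM inequality in Appendix A goes back to Csiszár and Tusnády [18], and Algorithm 2 is the online Newton step of [19]. Parities were embedded in hidden Markov models in [20], [11], [10], and random XOR hypotheses were used for learning lower bounds by Daniely [21]. Our embedding keeps both the alphabets and the mixing constant fixed.

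## IV. EM on a fixed bank of filters

### A. A naive solution

Under (A1), data more than $L$ steps old have an effect of order $(1-\delta^6)^L$ on the predictor (Lemma 1). In the finite case one can therefore learn a table indexed by the last $L$ symbols. The resulting regret bound is of order $|\mathsf O|^L\log T+T(1-\delta^6)^L$. After optimizing $L$ this is a power of $T$, with an exponent that tends to one as $\delta\to0$.

This argument uses only forgetting. The upper bound in (A1) gives more: each transition is a Hilbert–Schmidt operator, so the singular values of a product of $j$ transitions decay like $m^{-j/2}$. We exploit this with a slowly growing $j$.

### B. Coordinates that do not involve the state space

By (A2) there is an expansion

$$
a_o=\sum_\zeta\chi_\zeta(o)\,a_\zeta,\qquad|\chi_\zeta|\le1,\qquad\|a_\zeta\|_{L^2(\lambda\otimes\lambda)}\le\kappa e^{-c_\zeta}, \tag{3}
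$$

in which $\chi_\zeta$, $c_\zeta$ and $\kappa$ do not depend on the model.

- In the finite case, $\zeta\in\mathsf O$, $\chi_\zeta(o)=\mathbb 1\{o=\zeta\}$, $c_\zeta=0$ and $\kappa=1/\delta$.
- In the continuous case, $\chi_\zeta$ are the product Chebyshev polynomials, $\zeta\in\mathbb N_0^d$, $c_\zeta=\rho|\zeta|_1$ and $\kappa=2^d/\delta$. This is the usual coefficient bound [25, Theorem 8.1], applied in each variable.

Fix a block length $j\ge32$. An *index* is either $0$ or a pair $\alpha=(\omega,m)$, where $\omega=(\zeta_1,\dots,\zeta_j)$ and $m\ge1$ is an integer. Define

$$
c_\alpha=\frac12\sum_{r=1}^jc_{\zeta_r}+\frac j4\log m,\qquad\chi_\alpha(o_{1:j})=\prod_{r=1}^j\chi_{\zeta_r}(o_r),
$$

and set both quantities to zero for the index $0$. For a pair of indices $\iota=(\alpha,\alpha')$ let $c_\iota=c_\alpha+c_{\alpha'}$. Since $\sum_m m^{-2}<2$,

$$
\sum_\iota e^{-c_\iota/4}\le\sum_\iota e^{-8c_\iota/j}\le V:=9\Big(\sum_\zeta e^{-4c_\zeta/j}\Big)^{2j}. \tag{4}
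$$

Let $b=\lceil\log T\rceil$ and $L=jb$. Split a window $w\in\mathsf O^L$ into blocks $w_1,\dots,w_b$ of length $j$. Let $D(w_r)$ be the diagonal matrix with entries $\chi_\alpha(w_r)$. For a matrix $G=(G_\iota)$ put

$$
Z_G(w)=\big(G\,D(w_1)\,G\cdots G\,D(w_b)\,G\big)_{00}. \tag{5}
$$

Lemma 2 shows that the window likelihood of every model has this form, with $|G_\iota|\le\kappa^je^{-c_\iota}$.

### C. Constructing the bank

Choose $j=j(T)$ as the largest integer for which $V\le(\log T)^{1/4}$. Then

$$
j\asymp\log\log T\ \ \text{(finite case)},\qquad j\asymp\frac{\log\log T}{\log\log\log T}\ \ \text{(continuous case)}. \tag{6}
$$

Put $\Gamma=\kappa^{2j}\delta^{-32-4j}$, and let $\Delta$ be the largest power of two with

$$
256\,(b+1)\,\Gamma V^2\kappa^j\Delta^{1/4}\le\varsigma\delta^5. \tag{7}
$$

The tolerance is $\varsigma=1$, except in the proof of Theorem 3(c). Let $\mathcal G$ be the finite set of matrices $G^0$ with entries in $\Delta\mathbb Z$ and $|G^0_\iota|\le\kappa^je^{-c_\iota}$.

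This grid is much too coarse for accuracy $1/T$. We correct for that by expanding around each grid point in formal variables $z=(z_\iota)$. Let $s_\iota$ be the smallest power of two that is at least $2V\kappa^j\Delta^{1/4}e^{-c_\iota/4}$, and write $sz$ for the matrix $(s_\iota z_\iota)$. We retain the monomials $z^\nu$ whose multi-index lies in

$$
\mathcal I=\Big\{\nu:\prod_\iota r_\iota^{\nu_\iota}\ge\frac1T\Big\},\qquad r_\iota=\frac{e^{-c_\iota/2}}{2V}.
$$

**Algorithm 1: The bank at time $t$**

If $t<L$, every filter is the uniform density $1$. Otherwise let $w=(o_{t-L+1:t-1},(u_t,y))$, with $y$ free. For each $G^0\in\mathcal G$:

1. Form the power series $\mathcal Z=Z_{G^0+sz}(w)$, whose coefficients are functions of $y$.
2. Compute the coefficients $F_\nu$, $\nu\in\mathcal I$, of $F=\mathcal Z/\int\mathcal Z\,\mathrm d\mu$.
3. Return the filters $F_0$ and $F_0\pm F_\nu$, for $\nu\in\mathcal I\setminus\{0\}$.
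4. Replace by $1$ any filter that is undefined or takes a value outside $[\delta/2,2\delta^{-2}]$. In the continuous case, test this on the grid given in Appendix B.

### D. Learning the weights

In the batch setting we run (2) from uniform weights. In the sequential setting we use the following recursion, with $B=16\delta^{-3}$.

**Algorithm 2: Sequential learning**

Start with uniform $\eta[1]$ and $H_0=I$. For $t=1,\dots,T$:

1. Run Algorithm 1 and predict with the density $\sum_i\eta_i[t]\,q_i$.
2. Observe $y_t$. Set $v_t=q[t]/\langle\eta[t],q[t]\rangle$ and $H_t=H_{t-1}+v_tv_t^{\mathsf T}/B$.
3. Project $\eta[t]+H_t^{-1}v_t$ onto the simplex in the norm defined by $H_t$. Let $\eta[t+1]$ be any point of the simplex within Euclidean distance $T^{-4}$ of the result.

We denote the log-likelihood of this predictor by $\ell_{\rm seq}$.

## V. Convergence

### A. Theoretical results

Let $\bar p_\theta(y\mid o_{1:t-1},u_t)$ be the predictive density of $\theta$, normalized over $\mathsf Y$. It is at least as large as the predictive density $p_\theta$, and the two agree when the model has no outputs outside $\mathsf Y$.

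**Theorem 1 (Convex representation).** *Assume (A1)–(A2), and let $T$ be large. Algorithm 1 returns $n\le T^{17/j}$ probability densities with values in $[\delta/4,4\delta^{-2}]$, using $T^{O(1/j)}$ arithmetic operations. For every $\theta\in\mathcal M$ there is a probability vector $\eta$ such that*

$$
\Big|\sum_{i=1}^n\eta_i\,q_i(y\mid o_{1:t-1},u_t)-\bar p_\theta(y\mid o_{1:t-1},u_t)\Big|\le\frac\delta{2T}
$$

*for all $t\ge L$, all data and all $y$.*

*Proof.* See Appendix B. ∎

The weights in Theorem 1 depend on neither the time nor the data. This leads to the main result.

**Theorem 2 (Matching the global maximum).** *Assume (A1)–(A2), and let $T$ be large. The following hold for every record in $\mathsf O^T$.*

*(a) The EM iterates (2), started from uniform weights, satisfy for all $k\ge1$*
$$
\ell(\eta_k)\ \ge\ \max_\eta\ell(\eta)-\frac{T\log n}k\ \ge\ \ell^\star-\log^2T-\frac{T\log n}k .
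$$

*(b) Algorithm 2 uses $T^{1+O(1/j)}$ arithmetic operations in total, and*
$$
\ell_{\rm seq}\ \ge\ \max_\eta\ell(\eta)-Bn\log(1+BT)\ \ge\ \ell^\star-T^{18/j}.
$$

*In particular, its running time is $T^{1+o(1)}$ and its regret is $T^{o(1)}$. In the finite case its regret is $T^{O(1/\log\log T)}$.*

*Proof.* See Appendix A. ∎

To state the converse, consider the *noisy XOR problem* with $N$ variables, arity $K$ and $M$ equations. We are given $M$ independent uniform tuples $(i_1,\dots,i_K)\in\{1,\dots,N\}^K$, each carrying a sign, and must distinguish two cases.

- In the *null* case the signs are independent and uniform.
- In the *planted* case there is a hidden uniform $\sigma\in\{\pm1\}^N$. Each sign is $\sigma(i_1)\cdots\sigma(i_K)$, flipped independently with probability $1/8$.

**(H)** There are rational $c_1,c_2\in(0,1)$ for which the following holds. For $N=2^l$, $K=\lceil N^{c_1}\rceil$ and $M=\lceil N^{c_2K}\rceil$, no randomized algorithm with running time $\exp(O(K\log^2N))$ solves the noisy XOR problem with error tending to zero as $l\to\infty$.

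*Remark.* Hypothesis (H) is unproved. It is a subexponential, growing-arity version of the sparse noisy parity assumptions in [21]–[23]. As evidence, take $c_1=c_2=1/10$. The indices of $m$ given equations cancel in pairs with probability at most $(mK/N)^{mK/2}$. By a union bound, with high probability no nonempty set of at most $N^{0.6}$ equations cancels. Every parity of the planted signs then has bias at most $(3/4)^{N^{0.6}}$, whereas (H) only asks for hardness at time $\exp(N^{0.1+o(1)})$.

**Theorem 3 (Optimality).** *Let $\mathsf U=\{0,1,2\}$, $\mathsf Y=\{\pm1\}$ and $\delta\in(0,1)$.*

*(a) For large $T$, suppose that the linear span of $n$ predictors approximates $\bar p_\theta$ at time $T$ to uniform accuracy $1/T$, for every $\theta\in\mathcal M$. Then $n\ge T^{1/(3\log\log T)}$.*

*(b) Under (H), there is $c>0$ such that no polynomial-time predictor has regret at most $T^{c/\log\log T}$ for all large $T$.*

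*(c) The smallest regret among all predictors is $\exp(\Theta(\sqrt{\log T}))$.*

*Proof.* See Appendix C. ∎

Thus the size of the bank is optimal up to the constant in the exponent. Under (H) the same is true of the regret, which then exceeds every fixed power of the regret attainable with unlimited computation.

### B. Practical considerations

The algorithms need $\delta$ and $\rho$, but nothing about $\mathsf X$. The state dimension matters only through these constants, although in many models $\delta$ deteriorates as the dimension grows. We have not tried to optimize the threshold for "large $T$".

Theorems 1 and 2 count operations on real numbers, while Theorem 3(b) concerns Turing machines. The comparison is valid. In the finite case with rational $\delta$, the numbers $\Delta$ and $s_\iota$ are dyadic and the retained monomials have degree at most $\log_2T$. All filter values are therefore rationals of polylogarithmic length. Rounding the weights in step 3 of Algorithm 2 then gives polynomial bit complexity.

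## VI. Examples and applications

### A. Quantized measurements

Take any model (1) with finitely many input and output levels whose two densities are bounded above and away from zero, relative to probability measures. Then (A1) holds with a constant $h$, and (A2) is automatic. The transition and observation densities may be arbitrary measurable functions of the state, and no exponential family is needed.

### B. Unknown dynamics in Gaussian noise

Consider

$$
x_t=f(x_{t-1})+f_1(x_{t-1})u_t+\varepsilon_t,\qquad y_t=g(x_t)+\varepsilon'_t ,
$$

where the independent noises have fixed, centered, nondegenerate Gaussian densities $\gamma_1$ and $\gamma_2$. Let $f$, $f_1$ and $g$ be any measurable functions with $|f|,|f_1|\le C_0$ and $|g(x)|\le C_0(1+|x|)$. This includes the two systems in the Gaussian process experiment of [1].

The joint density of $(x',y)$ equals $\gamma_1(x')\gamma_2(g(x'))e^Q$, where $Q$ is quadratic in $o$ and $|Q|\le C(1+|x'|)$ on $\mathcal E_1^d$. Choose

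$$
\lambda(\mathrm dx')\propto e^{-C|x'|}\gamma_1(x')\gamma_2(g(x'))\,\mathrm dx'.
$$

The normalizing constant is bounded above, and it is bounded below because $g$ is bounded on the unit ball. Hence $a_o$ is bounded below for real $o$, and $|a_o|\le h(x')=C'e^{2C|x'|}$ on $\mathcal E_1^d$. The norm of $h$ is bounded uniformly over the family, so (A1)–(A2) hold with one $\delta$.

After rescaling, Theorem 2 applies to all records in any fixed box. An unclipped Gaussian record eventually leaves such a box and is not covered. With bounded $g$, finitely many inputs and a saturating quantizer, the finite case applies to all records.

### C. Certifying a PSAEM estimate

**Corollary 1.** *In the setting of Theorem 2, let $U=\ell_{\rm seq}+T^{18/j}$. Then $\ell^\star\le U$ on every record. Suppose also that the outputs are generated by some $\theta_0\in\mathcal M$ with values in $\mathsf Y$, and the inputs by any causal rule. Then, for each $r>0$, with probability at least $1-e^{-r}$,*

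$$
\ell_{\theta_0}\le\ell^\star\le U\le\ell_{\theta_0}+T^{18/j}+r .
$$

*Proof.* The first claim is Theorem 2(b). The likelihood ratio $\exp(\ell_{\rm seq}-\ell_{\theta_0})$ has mean one, so Markov's inequality gives the second. ∎

Suppose that PSAEM returns $\widehat\theta$ from a family contained in $\mathcal M$. Then $U-\ell_{\widehat\theta}$ always bounds its distance from the global maximum in log-likelihood. If the family contains the true system, this bound is tight to within $T^{o(1)}$ with high probability. Evaluating $\ell_{\widehat\theta}$ is a separate filtering problem for one known model.

## VII. Conclusions

Strong mixing has mainly been used to prove that filters and particle methods are stable. It also makes learning convex at subpolynomial cost, so that the global maximum likelihood over all such models can be matched in almost linear time on every record. For finite alphabets the size of the convex representation is optimal, and under (H) so is the regret. It remains open to recover a model in $\mathcal M$ from the weights, to treat unbounded records, and to reduce the constants to a practical size.

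## Appendix A. Proof of Theorem 2, matching the global maximum

Fix $\theta\in\mathcal M$, and take $\eta$ from Theorem 1. Lemma 1 below gives $\delta\le p_\theta\le1/\delta$ for the predictive density. Since $\bar p_\theta\ge p_\theta$, we have $\langle\eta,q[t]\rangle\ge(1-\frac1{2T})\,p_\theta(y_t\mid o_{1:t-1},u_t)$ for $t\ge L$. Each earlier step loses at most $\log(1/\delta)$. Taking the supremum over $\theta$ and using (6),

$$
\max_\eta\ell(\eta)\ge\ell^\star-1-L\log(1/\delta)\ge\ell^\star-\log^2T. \tag{8}
$$

Let $\eta^\star$ maximize $\ell$.

*Part (a).* If $\eta_i^\star>0$, the optimality conditions say that the numbers $q_i[t]/(T\langle\eta^\star,q[t]\rangle)$ sum to one over $t$. By (2) and Jensen's inequality,

$$
\log\frac{\eta_{k+1,i}}{\eta_{k,i}}\ge\sum_t\frac{q_i[t]}{T\langle\eta^\star,q[t]\rangle}\log\frac{\langle\eta^\star,q[t]\rangle}{\langle\eta_k,q[t]\rangle}.
$$

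Multiplying by $T\eta_i^\star$ and summing over $i$ gives

$$
\ell(\eta^\star)-\ell(\eta_k)\le T\sum_i\eta_i^\star\log\frac{\eta_{k+1,i}}{\eta_{k,i}}.
$$

Over the first $k$ iterations the right side telescopes to at most $T\log n$. EM never decreases $\ell$, so $k(\ell(\eta^\star)-\ell(\eta_k))\le T\log n$. Together with (8), this proves (a).

*Part (b).* The entries of $v_t$ lie in $(0,B]$. Put $\xi_t=\langle v_t,\eta^\star-\eta[t]\rangle\in(-1,B-1]$. On this interval $\log(1+\xi)\le\xi-\xi^2/(2B)$, so

$$
\ell(\eta^\star)-\ell_{\rm seq}=\sum_t\log(1+\xi_t)\le\sum_t\Big(\xi_t-\frac{\xi_t^2}{2B}\Big).
$$

Exact projection does not increase the $H_t$-distance to $\eta^\star$. Since $\|H_t\|\le1+BnT$, the error allowed in step 3 adds at most $1/T$ to its square. Hence

$$
\|\eta[t+1]-\eta^\star\|_{H_t}^2\le\|\eta[t]-\eta^\star\|_{H_{t-1}}^2+\frac{\xi_t^2}B-2\xi_t+v_t^{\mathsf T}H_t^{-1}v_t+\frac1T .
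$$

Furthermore,

$$
\frac{v_t^{\mathsf T}H_t^{-1}v_t}{B}=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}},
$$

and $\det H_T\le(\operatorname{tr}H_T/n)^n\le(1+BT)^n$. Summing over $t$ gives

$$
2(\ell(\eta^\star)-\ell_{\rm seq})\le3+Bn\log(1+BT).
$$

The two stated inequalities follow from this, (8) and $n\le T^{17/j}$.

Step 3 is a convex quadratic program with $I\preceq H_t\preceq(1+BnT)I$. The ellipsoid method [27] solves it to the required accuracy in $(n\log T)^{O(1)}$ operations. Each time step therefore costs $T^{O(1/j)}$. ∎

## Appendix B. Proof of Theorem 1, convex representation

Fix $\theta\in\mathcal M$. On the real space $L^2(\lambda)$ define

$$A_of(x)=\int a_o(x,x')f(x')\lambda(\mathrm dx').$$

For a string $w=o_1\cdots o_r$, let $A_w=A_{o_1}\cdots A_{o_r}$ and $Z(w)=\langle1,A_w1\rangle$. Thus $Z(w)$ is the likelihood of $w$ when the initial state has law $\lambda$. For the empty string, $A_w=I$. For the window $w$ in Algorithm 1, regard $Z(w)$ as a function of $y$, and put

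$$
\pi=\frac{Z(w)}{\int Z(w)\,\mathrm d\mu}.
$$

The first lemma adapts the standard forgetting argument [24] to an unbounded $h$.

**Lemma 1.** *For all strings $v,w$,*

$$
Z(w)\ge\delta^{|w|},\qquad Z(vw)\ge\delta^4Z(v)Z(w),\qquad\|A_w\|\le\delta^{-6}Z(w). \tag{9}
$$

*The predictive density $p_\theta$ lies in $[\delta,\delta^{-1}]$, and $\pi$ lies in $[\delta,\delta^{-2}]$. For $t\ge L$,*

$$
|\bar p_\theta(y\mid o_{1:t-1},u_t)-\pi(y)|\le2\delta^{-4}(1-\delta^6)^{L-1}. \tag{10}
$$

*Proof.* Let $R(w)$ be the ratio of the supremum to the infimum of $f=A_w1$. By (A1) and the Cauchy–Schwarz inequality,

$$
\delta\lambda(f)\le A_of\le\delta^{-1}\|f\|_2\le\delta^{-1}\sqrt{R(w)}\,\lambda(f).
$$

Thus $R(ow)\le\delta^{-2}\sqrt{R(w)}$, and induction gives $R(w)\le\delta^{-4}$. In particular,

$$\delta^4Z(w)\le A_w1\le\delta^{-4}Z(w).$$

This gives the second inequality in (9), and $A_o1\ge\delta$ gives the first. The third is trivial for the empty string. For $w=vo$ and any $f\in L^2(\lambda)$,

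$$
|A_wf|\le\delta^{-1}\|f\|_2\,A_v1\le\delta^{-2}\|f\|_2\,A_w1\le\delta^{-6}\|f\|_2\,Z(w).
$$

A predictive density is an average of $A_o1\in[\delta,\delta^{-1}]$ under the filtering distribution, and its integral over $\mathsf Y$ lies in $[\delta,1]$. This gives the ranges of $p_\theta$ and $\pi$.

Now condition on the first $L-1$ data points of the window, relabeled $o_1,\dots,o_{L-1}$. Put $f_r=A_{o_{r+1}\cdots o_{L-1}}1$. The states form a Markov chain with transition densities

$$
\frac{a_{o_r}(x,x')f_r(x')}{f_{r-1}(x)}\ge\frac{\delta\inf f_r}{\delta^{-1}\sup f_r}\ge\delta^6 .
$$

These transitions do not depend on the law of the state preceding the window. Replacing that law by $\lambda$ therefore changes the last filtering distribution by at most $(1-\delta^6)^{L-1}$ in total variation. The predictive density changes by at most $\delta^{-1}$ times this amount. Normalization multiplies the bound by at most $2\delta^{-3}$, which proves (10). ∎

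**Lemma 2.** *There are $\varphi_\alpha,\psi_\alpha\in L^2(\lambda)$ of norm at most $\kappa^{j/2}e^{-c_\alpha}$, with $\varphi_0=\psi_0=1$, such that every block $v\in\mathsf O^j$ satisfies*

$$
A_v=\sum_\alpha\chi_\alpha(v)\,\varphi_\alpha\langle\psi_\alpha,\cdot\rangle . \tag{11}
$$

*Consequently, $G_{\alpha\alpha'}=\langle\psi_\alpha,\varphi_{\alpha'}\rangle$ satisfies $|G_\iota|\le\kappa^je^{-c_\iota}$ and $Z_G(w)=Z(w)$ for all $w\in\mathsf O^L$.*

*Proof.* Let $A_\zeta$ be the operator with kernel $a_\zeta$, and let $A_\omega=A_{\zeta_1}\cdots A_{\zeta_j}$. Write $\mathsf s_1\ge\mathsf s_2\ge\cdots$ for singular values. Horn's inequality [26] states that, for compact operators,

$$
\prod_{i\le m}\mathsf s_i(AA')\le\prod_{i\le m}\mathsf s_i(A)\,\mathsf s_i(A').
$$

The arithmetic–geometric mean inequality gives $\prod_{i\le m}\mathsf s_i(A)\le(\|A\|_{\rm HS}^2/m)^{m/2}$. Combining these facts with (3), we get for $\alpha=(\omega,m)$

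$$
\mathsf s_m(A_\omega)\le m^{-j/2}\prod_{r=1}^j\|A_{\zeta_r}\|_{\rm HS}\le\kappa^je^{-2c_\alpha}.
$$

Let $\varphi_\alpha$ and $\psi_\alpha$ be the $m$th left and right singular vectors of $A_\omega$, each multiplied by $\mathsf s_m(A_\omega)^{1/2}$. They are zero if $m$ exceeds the rank. Expanding each factor of $A_v$ by (3) yields (11), and the sum converges absolutely by (4). Substituting (11) in $\langle1,A_{w_1}\cdots A_{w_b}1\rangle$ gives (5). ∎

Let $G^0\in\mathcal G$ be obtained by rounding each entry of $G$ toward zero. Then

$$
|G_\iota-G_\iota^0|\le\min(\Delta,\kappa^je^{-c_\iota})\le\Delta^{1/4}\kappa^je^{-3c_\iota/4}\le s_\iota r_\iota .
$$

Hence

$$
G=G^0+sz^\star\quad\text{for some }z^\star\text{ with }|z_\iota^\star|\le r_\iota. \tag{12}
$$

Both $G^0$ and $z^\star$ are independent of the data.

We work with power series in $z$ whose coefficients are bounded functions of $y$, under the norm $\|F\|=\sum_\nu\sup_y|F_\nu(y)|$. The series of finite norm form a commutative Banach algebra. The entries of $G$ have both signs, so the next lemma uses (9) to control perturbations *relative* to the likelihood.

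**Lemma 3.** *For this $G^0$ and every window, the series $F$ in Algorithm 1 is well defined and $\|F-\pi\|\le\varsigma\delta/4$.*

*Proof.* Let $E=G^0+sz-G$. By (4), (7) and (12),

$$
\vartheta:=\sum_\iota\|E_\iota\|\le2\sum_\iota s_\iota\le8V^2\kappa^j\Delta^{1/4}\le\frac{\varsigma\delta^5}{32(b+1)\Gamma}.
$$

Expand $\mathcal Z=Z_{G+E}(w)$, and consider a term in which $p\ge1$ of the $b+1$ factors $G$ in (5) are replaced by $E$. These factors cut $w$ into consecutive strings $v_0,\dots,v_p$, of which only the first and last can be empty. Each $v_r$ contributes one entry of the matrix product lying between the cuts. We claim that this entry has modulus at most $\Gamma_0Z(v_r)$, where $\Gamma_0=\kappa^j\delta^{-14-2j}$.

If the product contains no factor $G$, then $v_r$ has at most one block. The entry is then bounded by $1\le\delta^{-j}Z(v_r)$.

Otherwise, by (11), the entry equals $\langle\psi_\alpha,A_{v'}\varphi_{\alpha'}\rangle$ times at most two factors $\chi$. Here $v'$ is $v_r$ with at most one block removed from each end. By Lemma 2 and (9), the modulus is at most $\kappa^j\delta^{-6}Z(v')$, and $Z(v_r)\ge\delta^{8+2j}Z(v')$. This proves the claim.

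Using (9) again, the product of the $p+1$ entries has modulus at most

$$
\Gamma_0^{p+1}\delta^{-4p}Z(w)\le\Gamma^pZ(w).
$$

We sum over the entries of $E$, the positions of the cuts and $p$, and obtain

$$
\|\mathcal Z-Z(w)\|\le\big((1+\Gamma\vartheta)^{b+1}-1\big)\sup_yZ(w)\le\frac{\varsigma\delta^5}{16}\sup_yZ(w).
$$

Since $\pi\le\delta^{-2}$, it follows that $\mathcal Z/\int Z(w)\,\mathrm d\mu=\pi+X$ with $\|X\|\le\varsigma\delta^3/16$. The series $\bar X=\int X\,\mathrm d\mu$ obeys the same bound. Therefore $1+\bar X$ has an inverse of norm at most $2$, and

$$
\|F-\pi\|=\Big\|\frac{X-\pi\bar X}{1+\bar X}\Big\|\le2(1+\delta^{-2})\frac{\varsigma\delta^3}{16}\le\frac{\varsigma\delta}4 .\qquad∎
$$

We can now prove the theorem.

*Convex weights.* By Lemma 3, each filter $F_0$ or $F_0\pm F_\nu$ belonging to this $G^0$ is within $\delta/4$ of $\pi$. None of them is therefore replaced in step 4. Evaluating $F$ at $z^\star$ and using (12) gives

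$$
\pi=F_0+\sum_{\nu\ne0}(z^\star)^\nu F_\nu .
$$

For $\nu\notin\mathcal I$ we have $|(z^\star)^\nu|<1/T$, so these terms contribute at most $\delta/(4T)$ in total. By (4), $\sum_\iota r_\iota\le1/2$, and hence

$$\sum_{\nu\ne0}|(z^\star)^\nu|\le\sum_{p\ge1}2^{-p}=1.$$

For $\nu\in\mathcal I\setminus\{0\}$, give weight $|(z^\star)^\nu|$ to the filter $F_0+\operatorname{sign}((z^\star)^\nu)F_\nu$. Give the remaining weight to $F_0$. These weights do not depend on the window, and the mixture is within $\delta/(4T)$ of $\pi$. Since $L/\log T\to\infty$, the right side of (10) is also at most $\delta/(4T)$ for large $T$. This proves the approximation bound.

*Size of the bank.* By (4), at most $V(\kappa^j/\Delta)^{8/j}$ pairs $\iota$ satisfy $\kappa^je^{-c_\iota}\ge\Delta$. Only these entries of $G^0$ can be nonzero, so

$$
\log|\mathcal G|\le V(\kappa^j/\Delta)^{8/j}\log(3\kappa^j/\Delta). \tag{13}
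$$

By (6) and (7), $\log(\kappa^j/\Delta)=O(\log\log T)$. As $j\to\infty$, it follows that $\log|\mathcal G|\le(\log T)^{1/4+o(1)}$.

Next, $(Tr^\nu)^{16/j}\ge1$ for $\nu\in\mathcal I$. Summing over all $\nu$ gives

$$
|\mathcal I|\le T^{16/j}\prod_\iota\big(1-r_\iota^{16/j}\big)^{-1}\le T^{16/j}e^{jV}.
$$

The last step uses $-\log(1-x)\le x/(1-x)$, the bound $1-r_\iota^{16/j}\ge1-2^{-16/j}\ge1/j$, and $\sum_\iota r_\iota^{16/j}\le V$. Thus $n\le2|\mathcal G||\mathcal I|\le T^{17/j}$ for large $T$.

*Computation.* The monomials outside $\mathcal I$ span an ideal, so we can discard them after each multiplication. At most $|\mathcal I|$ variables survive, and $G^0+sz$ has at most $|\mathcal I|+\log T$ nonzero entries. Division by $\int\mathcal Z\,\mathrm d\mu$ is a triangular linear system of size $|\mathcal I|$, solvable whenever the constant term is nonzero.

In the continuous case, the surviving pairs have $c_\iota=O(\log T)$. All coefficients are then polynomials in $y$ of degree at most some $J=O(\log T)$, and can be integrated exactly. The total cost is $(n\log T)^{O(1)}=T^{O(1/j)}$.

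*Validity of all filters.* A grid matrix need not come from a model. Whenever $F$ is defined, however, $\int F\,\mathrm d\mu=1$ as a formal series, so each filter integrates to one. In the finite case, step 4 enforces the stated range.

In the continuous case, write each coordinate of $y$ as the cosine of an angle. Test the filter $q$ on an angular grid of mesh $\delta^3/(16dJ)$, which has polylogarithmic size. Bernstein's inequality for trigonometric polynomials shows that every value of $q$ is within $\delta^3\|q\|_\infty/16$ of a grid value. A filter that passes the test therefore has $\|q\|_\infty\le4\delta^{-2}$, and then $q\ge\delta/2-\delta/4$. ∎

## Appendix C. Proof of Theorem 3, optimality

### A. Computing parities with a strongly mixing model

Fix a power of two $\beta\in(0,1/2]$ with $(1-\beta)^2\ge\delta$. Let $K,l\ge1$, and let $\sigma_1,\dots,\sigma_K:\{0,1\}^l\to\{\pm1\}$ be arbitrary. For a tuple $I=(i_1,\dots,i_K)$ of $l$-bit strings put

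$$\Phi(I)=\prod_{r=1}^K\sigma_r(i_r).$$

The *frame* of $I$ is the input sequence consisting of the symbol $2$ followed by the bits of $I$. Its length is $P=Kl+1$. Let $\tau$ be the largest power of two not exceeding $\beta/(K2^l)$, and put $\epsilon=\beta\tau^P\le1/32$.

**Lemma 4.** *There is a model of the form (1) in $\mathcal M$ with the following property. If the input is a concatenation of frames, possibly preceded and followed by zeros, then its likelihood is*

$$
\prod_{\text{frames }I}\big(1+\epsilon\,\Phi(I)\,y_{\rm end}\big),
$$

*where $y_{\rm end}$ is the output at the last step of the frame.*

*Proof.* Form a directed graph with a root $0$, a terminal vertex $*$, and inner vertices $(r,v)$, where $1\le r\le K$ and $v$ is a bit string of length less than $l$. Identify $(K+1,\emptyset)$ with $*$. The edges and their weights $W_u$ depend on the input $u$.

- For $u=2$ there is a single edge $0\to(1,\emptyset)$, of weight $1$.
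- For $u\in\{0,1\}$ and $|v|<l-1$, there is an edge $(r,v)\to(r,vu)$ of weight $1$.
- For $u\in\{0,1\}$ and $|v|=l-1$, there is an edge $(r,v)\to(r+1,\emptyset)$ of weight $\sigma_r(vu)$.

A state assigns a sign $x(\mathsf v)$ to each vertex $\mathsf v$, with $x(0)=1$. Let $\lambda$ be uniform on these states, let $x_0\sim\lambda$, and set

$$
p(x'\mid x,u)=1+\tau\sum_{\mathsf v,\mathsf v'}W_u(\mathsf v,\mathsf v')\,x(\mathsf v)\,x'(\mathsf v'),\qquad p(y\mid x')=1+\beta y\,x'(*).
$$

No edge enters the root, so both are probability densities. Each input has at most $K2^l$ edges, so both take values in $[1-\beta,1+\beta]$. Thus (A1) holds.

Let $\phi_t(\mathsf v)$ be the integral of $x(\mathsf v)$ against the unnormalized filtering density at time $t$. Then $\phi_t(0)$ is the likelihood, and $\phi_0(\mathsf v)=\mathbb 1\{\mathsf v=0\}$. Orthogonality of the signs gives, for inner vertices $\mathsf v'$,

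$$
\phi_t(\mathsf v')=\tau\sum_{\mathsf v}W_{u_t}(\mathsf v,\mathsf v')\phi_{t-1}(\mathsf v),
$$
$$
\phi_t(0)=\phi_{t-1}(0)+\beta\tau y_t\sum_{\mathsf v}W_{u_t}(\mathsf v,*)\phi_{t-1}(\mathsf v).
$$

A frame selects a single path from the root to $*$, with $P$ edges whose weights multiply to $\Phi(I)$. It therefore multiplies $\phi(0)$ by $1+\epsilon\Phi(I)y_{\rm end}$ at its last step, and leaves $\phi$ zero at all inner vertices. Zeros outside the frames have no effect. ∎

### B. A test based on likelihood

Take tuples $I_1,\dots,I_M$ and signs $\xi_1,\dots,\xi_M$. Let $R=1/(16\epsilon^2)$, which is an integer, and let $T\ge MRP$. We build a random record as follows. The input repeats the frame of each $I_m$ exactly $R$ times and is then padded with zeros. Given the signs, the outputs are independent. They have mean $\epsilon\xi_m$ at the end of each frame of $I_m$, and mean zero elsewhere.

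**Lemma 5.** *(i) Suppose that the signs are independent and uniform given the tuples. Then the log-likelihood $\ell$ of any predictor satisfies $\Pr(\ell\ge M/256)\le e^{-M/1024}$.*

*(ii) Fix tuples and signs such that, for some $\Phi$ as above, $\Phi(I_m)=\xi_m$ for at least $6M/7$ values of $m$. Then $\Pr(\ell^\star\ge M/128)\ge1-O(1/M)$.*

*Proof.* (i) Condition on the tuples. Let $\mathbb E_0$ denote expectation under independent uniform outputs. Let $\Lambda$ be the density of the actual outputs, averaged over the signs. Then $\mathbb E_0e^\ell=1$, and

$$
\mathbb E_0\Lambda^2=\Big(\frac{(1+\epsilon^2)^R+(1-\epsilon^2)^R}2\Big)^M\le\cosh(1/16)^M\le e^{M/512}.
$$

The Cauchy–Schwarz inequality gives $\mathbb Ee^{\ell/2}\le e^{M/1024}$, and Markov's inequality proves (i).

(ii) For $s=\pm1$ we have $\log(1+\epsilon s)=\frac12\log(1-\epsilon^2)+s\operatorname{artanh}\epsilon$. The log-likelihood of the model in Lemma 4 thus has mean at least

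$$
MR\Big(\frac57\epsilon^2+\frac12\log(1-\epsilon^2)\Big)\ge\frac{MR\epsilon^2}5=\frac M{80}.
$$

Its variance is at most $MR\operatorname{artanh}^2\epsilon\le M/8$. Chebyshev's inequality proves (ii). ∎

### C. Completing the proof

*Part (a).* Take $l=1$ and $K=\lfloor\log T/(2\log\log T)\rfloor$. Then $\epsilon\ge T^{-1/2-o(1)}\ge2/T$. Fix the past outputs, and let the input consist of zeros followed by one frame $I$ ending at time $T$. By Lemma 4, the predictive density at $y_T=1$ is $1+\epsilon\Phi(I)$.

The function $\Phi$ can be any of the $2^K$ parities on $\{0,1\}^K$, and these form an orthonormal basis under the uniform measure. The span of the $n$ predictors and the constant function is within distance $1/2$ of each of them. The trace of the orthogonal projection onto this span is therefore at least $\frac34\,2^K$. Hence $n+1\ge\frac34\,2^K$, which proves (a) because $\frac12\log2>\frac13$.

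*Part (b).* Take a noisy XOR instance with the parameters in (H), and identify its variables with $l$-bit strings. Build the record above with $T=MRP$. Since $K\le2^l$, we have $\log T=O(Kl^2)$. For large $l$ we also have $\log\log T\ge\log K\ge c_1l\log2$. Consequently

$$
\frac{\log T}{\log\log T}=O(Kl)=O(\log M),
$$

and there is $c>0$ such that $T^{c/\log\log T}\le\sqrt M$ for large $l$.

Suppose that a polynomial-time predictor has regret at most $T^{c/\log\log T}$. Run it on the record, and compute its log-likelihood to within $1$. Answer "planted" if the result exceeds $M/200$.

In the null case this answer has vanishing probability, by Lemma 5(i). In the planted case, take $\sigma_1=\dots=\sigma_K=\sigma$. With probability tending to one, at least $6M/7$ signs agree with $\Phi$. By Lemma 5(ii), the predictor then has log-likelihood at least $M/128-\sqrt M$ with probability tending to one. This exceeds $M/200+1$ for large $M$.

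The record can be sampled exactly because $\epsilon$ is dyadic. The whole test takes time $T^{O(1)}=\exp(O(K\log^2N))$, contradicting (H).

*Part (c).* For the lower bound take $K=1$. Let $I_1,\dots,I_M$ list all $M=2^l$ bit strings, and draw the signs uniformly. The function $\Phi(I_m)=\xi_m$ is now admissible, so both parts of Lemma 5 apply. For large $l$, every predictor therefore has regret at least $M/256$. The construction requires only $T\ge MRP=2^{O(l^2)}$, so we may take $l\asymp\sqrt{\log T}$.

For the upper bound, repeat Section IV with $j=\lceil\sqrt{\log T}\rceil$ and $\varsigma=1/T$, keeping only the filter $F_0$ for each $G^0$. Lemmas 1–3 hold for every $j\ge32$. They show that each model is within $\delta/(2T)$ of one of these filters for $t\ge L$.

Now $\log V=O(\sqrt{\log T})$ and $\log(\kappa^j/\Delta)=O(\log T)$, so (13) gives $\log|\mathcal G|\le\exp(O(\sqrt{\log T}))$. The uniform mixture of the $|\mathcal G|$ joint likelihoods defines a predictor. Its regret is at most $\log|\mathcal G|+1+L\log(1/\delta)$, which is $\exp(O(\sqrt{\log T}))$. ∎
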